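\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Optimal Rate of Convergence of Forced Sampling Policies under a Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequential sampling from finitely many unknown populations with a bound on the average sampling cost. Burnetas and Kanavetas showed that forced selections along any sparse sequences, combined with any strongly consistent estimators in a linear program, give a consistent policy. We determine the best rate of convergence in this class. Let $h$ be a functional square root of the logarithm, $h(h(x))=\log x$. One choice of sequences and estimators has Bayes risk at most $h(n)^{1+o(1)}$ for all costs and budgets, and no choice has risk $O(h(n)^{a})$ with $a<1$ for all of them. The forcing times that attain the rate are half-exponential, and the lower bound requires nothing of the estimators beyond consistency. The barrier is due to the constraint: without it, the class contains a policy with risk $O(\log^2 n)$. For sample means the best rate is $\sqrt n$, and the only optimal exponent for power sequences is $2$.
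\end{abstract}

\section{Introduction}

In this paper we study how fast a policy with forced selections can learn to sample optimally from $k$ unknown populations, when the average sampling cost is bounded. Such a policy samples each population along a sparse sequence of periods fixed in advance. In all other periods it estimates each mean from the outcomes of that population and acts as if the estimates were exact. The idea is due to \citet{rob52}. \citet{bk12} combined it with linear programming to handle the cost constraint, and proved consistency for all sparse sequences and all strongly consistent estimators. They then examined how the choice of sequences affects the rate of convergence. Among the sequences $m^b$ that they simulated, $b=2$ performed best.

The rate of convergence of unrestricted policies is well understood. \citet{lr85} show that the optimal loss over $n$ periods is logarithmic for fixed distributions. \citet{lai87} shows that its average over a smooth prior, the Bayes risk, has optimal order $\log^2n$ in exponential families. \citet{bkk17} obtain efficient policies under a cost constraint, and \citet{bks18} and \citet{ad14} give worst case bounds under resource constraints. The confidence bounds in these policies depend on the current period or on the horizon.

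Work on forced selections has mostly treated particular estimators. \citet{auer02} obtain logarithmic loss for randomized forcing when a bound on the gaps between the means is known. \citet{vlz13} come arbitrarily close to the logarithmic order without this knowledge, and \citet{ash21} show that some excess is unavoidable for robust policies. \citet{ck15} make the almost sure loss grow arbitrarily slowly. For fixed distributions one thus obtains a scale of ever better sequences, and a meaningful comparison must take many distributions into account. For policies that separate exploration from exploitation, the familiar orders are then $n^{2/3}$ in the worst case \citep{sli19} and $\sqrt n$ on average \citep{csb03}. We know of no result that optimizes over both the sequences and the estimators.

The contribution of this paper is to carry out this optimization. A subpolynomial bound $\rho(n)$ on the Bayes risk can be guaranteed, up to a factor $\log^2n$, if $\rho(\rho(n))\ge\log n$. It can be guaranteed only if $\rho(\rho(n)^{41})\ge\gamma\log n$ for some $\gamma>0$. The optimal risk is therefore a functional square root of the logarithm, up to an exponent $1+o(1)$. It is smaller than every power of $n$ and larger than every power of $\log n$.

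The composition has a simple heuristic explanation. Suppose that there are $M$ forced selections by period $n$, so that the risk satisfies $R(n)\gtrsim M$. If an optimal population is to be discarded with probability at most $1/n$, its estimate after $M$ samples must be inflated by about $\sqrt{\log n/M}$. The estimator does not see the period. It therefore applies the same inflation when sample size $M$ is reached near period $M$, and this gives $R(M)\gtrsim\log n$. The difficulty is that irregular estimators can evade this reasoning, and we show that without the constraint they do. The main step of the proof is to show that the constraint rules them out.

Section 2 describes the model. Section 3 gives the construction and Section 4 the lower bound. Section 5 treats sample means and the unconstrained problem, and Section 6 discusses extensions.

\section{Model description}

Population $j=1,\ldots,k$, where $k\ge2$, yields i.i.d.\ outcomes $X_{j,1},X_{j,2},\ldots$ with mean $\mu_j$, independently of the other populations. One sample is taken in each period. A \emph{problem} consists of known sampling costs $c_1,\ldots,c_k$ and a budget $C_0\ge\min_jc_j$ per period. The costs are not assumed to be ordered. If $C_0\ge\max_jc_j$, the problem is unconstrained.

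\subsection{Complete information framework}

For known means the optimal outcome per period is
\begin{equation}\label{lp}
z^*(\mu)=\max\Big\{\mu\cdot x:\ \sum_jc_jx_j\le C_0,\ \sum_jx_j=1,\ x\ge0\Big\}.
\end{equation}
Let $K$ be the set of vertices of the feasible region. For $v\in K$ let $\phi_v=z^*(\mu)-\mu\cdot v$ be the loss per period from sampling with probabilities $v$. We write $e_j$ for the $j$th unit vector.

\subsection{Incomplete information framework}

\begin{defn}
A design consists of $k$ disjoint increasing sequences of periods $(\tau_{j,m})_{m\ge1}$ with $\tau_{j,m}/m\to\infty$, and $k$ strongly consistent sequences of estimators $\hat\mu_{j,T}=\hat\mu_{j,T}(X_{j,1},\ldots,X_{j,T})$, $T\ge0$.
\end{defn}

In each problem a design defines the policy of \citet{bk12}. Let $T_j(n)$ be the number of samples from $j$ in the first $n$ periods. Period $\tau_{j,m}$ is \emph{forced}, and population $j$ is selected in it. Any other period $t$ is \emph{free}. In a free period the policy finds a vertex that solves \eqref{lp} with $\hat\mu_{j,T_j(t-1)}$ in place of $\mu_j$, and selects a population at random with these probabilities. Ties may be broken by any rule based on the past. We write $M(n)$ for the number of forced periods among the first $n$.

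To compare designs we use the following assumptions. The designs that we construct do not depend on the family or on the prior.

\begin{as}
Population $j$ has density $f_{\mu_j}$, where $(f_u)_{u\in[0,1]}$ is a measurable family in which $f_u$ has mean $u$ and variance at most $\sigma^2$. The prior $\Psi$ of $\mu$ has a density on $[0,1]^k$ that is bounded away from $0$ and $\infty$.
\end{as}

\begin{as}
For some $\kappa$, the Kullback--Leibler divergence between $f_u$ and $f_{u'}$ is at most $\kappa(u-u')^2$ for all $u,u'\in[1/4,3/4]$.
\end{as}

Both hold for normal, Bernoulli and scaled binomial outcomes. A.2 is used only in lower bounds. The set $\{0<\phi_v\le\delta\}$ is covered by the slabs $\{|\mu\cdot(v'-v)|\le\delta\}$, $v'\in K\setminus\{v\}$. Hence A.1 gives
\begin{equation}\label{slab}
\Psi(0<\phi_v\le\delta)\le C\delta .
\end{equation}
Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They may depend on the design, the problem, the family and the prior, but on nothing else.

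Let $S_n$ be the total outcome of the first $n$ periods, and let $x_t$ be the vector of selection probabilities in period $t$. The loss and the Bayes risk are
\[
L_n(\mu)=nz^*(\mu)-E_\mu S_n=E_\mu\sum_{t=1}^n\big(z^*(\mu)-\mu\cdot x_t\big),
\qquad R(n)=\int|L_n(\mu)|\,d\Psi(\mu).
\]
The absolute value is taken because forced selections may exceed the budget, and a policy should not be credited for this.

\begin{defn}
A rate is a nondecreasing function $\rho:[0,\infty)\to[1,\infty)$. It is subpolynomial if $\rho(x)=x^{o(1)}$. A design attains $\rho$ if $R(n)=O(\rho(n))$ in every problem.
\end{defn}

\section{Construction of a design}

Let $\rho$ be a subpolynomial rate such that
\begin{equation}\label{comp}
\rho(\rho(x))\ge\log x\quad\text{for all large }x.
\end{equation}
Define
\[
\tau_{j,m}=\lfloor e^{\rho(m-1)}\rfloor+k(m-1)+j,\qquad
N_T=\min\{T,\lceil24\rho(T)\rceil\},\qquad
\beta_T=\sqrt{\frac{N_T\log T}{T}} .
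\]
From the first $T\ge1$ outcomes of population $j$, form $N_T$ disjoint groups of size $\lfloor T/N_T\rfloor$. Let $\tilde\mu_{j,T}$ be a median of the group averages, and put
\[
\hat\mu_{j,T}=\tilde\mu_{j,T}+\beta_T,\qquad \hat\mu_{j,0}=\beta_0=0 .
\]
The use of the median of means follows \citet{bcl13}, and the counting argument below is the usual one for optimistic policies \citep{auer02}.

\begin{thm}\label{upper}
These sequences and estimators form a design, and the estimators are strongly consistent for all distributions with finite means. Under A.1 the design attains the rate $\rho(n)\log^2(n+e)$. Moreover, $\sup_\mu|L_n(\mu)|\le n^{1/2+o(1)}$ in every problem.
\end{thm}

\begin{proof}
By \eqref{comp}, $\log x\le\rho(x)^{o(1)}$. Thus $\rho(x)\ge2\log x$ for large $x$, and the sequences are sparse. If $\tau_{j,m}\le n$ and $n$ is large, then $\rho(m-1)<\log n\le\rho(\rho(n))$, so $m-1<\rho(n)$. Hence $M(n)\le2k\rho(n)$.

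Let $T$ be large, and suppose that a group average differs from $\mu_j$ by more than $\epsilon$ with probability at most $1/4$. Then Hoeffding's inequality gives
\begin{equation}\label{mom}
P(|\tilde\mu_{j,T}-\mu_j|>\epsilon)\le e^{-N_T/8}\le e^{-3\rho(T)} .
\end{equation}
The group size tends to infinity, so for fixed $\epsilon$ the supposition holds by the weak law of large numbers. Since $\beta_T\to0$, strong consistency follows from the Borel--Cantelli lemma. Under A.1 and for $\epsilon=\beta_T$, Chebyshev's inequality bounds the probability for one group by $2\sigma^2/\log T$. So \eqref{mom} holds with $\epsilon=\beta_T$ for all $T\ge T_0$, where $T_0$ does not depend on $\mu$.

Call period $t$ \emph{accurate} if, for every $j$, the sample size $T=T_j(t-1)$ satisfies $T\ge T_0$ and $|\tilde\mu_{j,T}-\mu_j|\le\beta_T$. Population $j$ has sample size $T$ at the start of at most $\tau_{j,T+1}\le Ce^{\rho(T)}$ periods. The expected number of inaccurate periods is therefore at most $C+C\sum_Te^{-2\rho(T)}<\infty$.

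Suppose that $v$ is used in an accurate free period $t$. Let $\hat\mu$ be the vector of current estimates, and let $x^*$ solve \eqref{lp}. Then
\[
z^*(\mu)\le\hat\mu\cdot x^*\le\hat\mu\cdot v\le\mu\cdot v+2\max_{j:\,v_j>0}\beta_{T_j(t-1)} .
\]
So some $j$ with $v_j>0$ has $2\beta_{T_j(t-1)}\ge\phi_v$. It is selected with probability at least $\eta$, the smallest positive coordinate of any vertex. Each population is selected at most once at each sample size. Hence the expected number of such periods $t\le n$ is at most $(k/\eta)\,\#\{T<n:2\beta_T\ge\phi_v\}$, and
\[
|L_n(\mu)|\le C+M(n)+\frac k\eta\sum_{v\in K}\sum_{T<n}\phi_v1\{\phi_v\le2\beta_T\}.
\]
The last term is at most $C\sum_{T<n}\beta_T\le n^{1/2+o(1)}$. By \eqref{slab}, its integral is at most $C\sum_{T<n}\beta_T^2\le C\rho(n)\log^2n$.
\end{proof}

\section{Rate of Convergence - Lower Bound}

The next theorem is the main result of the paper. It shows that a condition of the form \eqref{comp} is necessary, whatever the estimators are.

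\begin{thm}\label{lower}
Assume A.1 and A.2. If some design attains a subpolynomial rate $\rho$, then for some $\gamma>0$
\begin{equation}\label{main}
\rho\big(\rho(n)^{41}\big)\ge\gamma\log n\quad\text{for all large }n.
\end{equation}
If $k\ge3$ and all populations use the same estimator, it is enough that $R(n)=O(\rho(n))$ in the single problem with costs $(0,1,2,\ldots,2)$ and budget $2/3$.
\end{thm}

Call a rate $h$ a \emph{half-logarithm} if it is continuous and strictly increasing, and $h(h(x))=\log x$ for large $x$. Such functions exist \citep{kne50}.

\begin{cor}\label{half}
Assume A.1 and A.2, and let $h$ be any half-logarithm. The design of Section 3 with $\rho=h$ attains $h^a$ for every $a>1$. No design attains $h^a$ with $0<a<1$. In particular, no design attains a power of $\log n$.
\end{cor}

The forcing times of this design are asymptotic to $g(m-1)$, where $g=e^h$ satisfies $g(g(x))=e^x$ for large $x$.

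We prove Theorem \ref{lower} through four lemmas. Throughout, the design attains $\rho$. Only Lemmas \ref{typical} and \ref{dips} require $\rho$ to be subpolynomial.

For $\{i,j\}=\{1,2\}$ and $p\in\{1/3,2/3\}$, the \emph{test} $(i,j,p)$ is the problem with $c_i=0$, all other costs equal to $1$, and $C_0=p$. Its vertices are $e_i$ and $v_l=(1-p)e_i+pe_l$ for $l\ne i$. Call a period \emph{regular} if it is free and $v_j$ is used. Let $B_n$ be the number of periods among the first $n$ that are not regular. Population $j$ is selected only in regular or forced periods. Comparing $v_j$ with $e_i$ shows that
\begin{equation}\label{order}
\hat\mu_{j,T_j(t-1)}\ge\hat\mu_{i,T_i(t-1)}\quad\text{in every regular period }t.
\end{equation}

We may generate the selections in successive regular periods from one sequence of independent coins with success probability $p$, independent of all outcomes. A success selects $j$ and a failure selects $i$. By Hoeffding's maximal inequality, outside an event of probability at most $\epsilon_n=2\exp(-2n^{1/3})$,
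\begin{equation}\label{counts}
|T_j(n)-pn|\le B_n+n^{2/3},\qquad|T_i(n)-(1-p)n|\le B_n+n^{2/3}.
\end{equation}

For $0<|d|\le1/50$, let $\Gamma_d$ be the set of $\mu$ such that $\mu_i,\mu_j\in[1/4,3/4]$, the difference $\mu_j-\mu_i$ lies between $d$ and $2d$, and all other means lie in $[0,1/4]$. Put
\[
\langle Z\rangle_d=\frac{4^{k-2}}{|d|}\int_{\Gamma_d}E_\mu Z\,d\mu .
\]
Under this measure each of $\mu_i$ and $\mu_j$ has marginal density at most $1$, and equal to $1$ on $[0.3,0.7]$.

\begin{lem}\label{basic}
In every test, for $0<d\le1/50$,
\[
M(n)\le C\rho(n),\qquad\langle B_n\rangle_d\le C\rho(n)/d^2,\qquad\langle T_j(n)\rangle_{-d}\le C\rho(n)/d^2 .
\]
\end{lem}

\begin{proof}
Suppose that $\mu_i\ge3/4$ and all other means are at most $1/4$. Then $z^*=\mu_i$, and every selection of another population loses at least $1/2$. This set of means has positive prior probability. Taking $i=1$ and $i=2$ gives the first bound.

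On $\Gamma_d$ the vertex $v_j$ is optimal. Every other vertex loses at least $d/3$, and a forced period gains at most $2d$. Thus $L_n\ge\frac d3(E_\mu B_n-M(n))-2dM(n)$, which gives $E_\mu B_n\le3|L_n|/d+7M(n)$. On $\Gamma_{-d}$ we have $z^*=\mu_i$ and $L_n\ge dE_\mu T_j(n)$. Integration gives the other two bounds.
\end{proof}

The next lemma shows that the estimators must be accurate at most sample sizes. For $l\in\{1,2\}$ let
\[
U_l^\pm(s,\delta)=\#\{0\le T<s:\ \pm(\hat\mu_{l,T}-\mu_l)>\delta\}.
\]
Its law depends only on $\mu_l$, and not on the problem. We write $E_u$ and $P_u$ when $\mu_l=u$.

\begin{lem}\label{typical}
There is $s_0$ such that for $s\ge s_0$, $0<\delta\le1/10$, $l\in\{1,2\}$ and both signs,
\[
\int_{0.35}^{0.65}E_uU_l^\pm(s,\delta)\,du\le C\rho(s^2)/\delta^2 .
\]
\end{lem}

\begin{proof}
Let $l'=3-l$. For the sign $+$ use the test $(l,l',2/3)$, and for the sign $-$ use the test $(l',l,1/3)$. In both cases a regular period selects $l$ with probability $1/3$ and $l'$ with probability $2/3$. We fix the sign and omit it.

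Let $\mu\in\Gamma_d$ with $0<2d<\delta$. Let $Y$ count the regular periods $t\le n$ in which the estimate of $l$ errs by more than $\delta$ in the chosen direction. By \eqref{order}, in these periods the estimate of $l'$ errs by more than $\delta-2d$ in the same direction. Now $U_l(T_l(n),\delta)$ is the number of periods in which $l$ is selected while its estimate errs in this way, and similarly for $l'$. Hence
\[
E_\mu U_l(T_l(n),\delta)\le\tfrac13E_\mu Y+E_\mu B_n,\qquad
E_\mu U_{l'}(T_{l'}(n),\delta-2d)\ge\tfrac23E_\mu Y .
\]
Take $n=\lceil3s+12s^{2/3}\rceil$ and $s'=2s+\lceil12s^{2/3}\rceil$. For large $s$ we have $n\le4s$, and \eqref{counts} implies $T_l(n)\ge s-B_n$ and $T_{l'}(n)\le s'+B_n$. Since $n\epsilon_n\to0$,
\[
E_\mu U_l(s,\delta)\le\tfrac12E_\mu U_{l'}(s',\delta-2d)+3E_\mu B_n+1 .
\]
Let $J\subset[0.3,0.7]$ be an interval and $J'$ its $2d$-neighborhood. Multiply by $1\{\mu_l\in J\}$ and apply $\langle\cdot\rangle_d$. By Lemma \ref{basic},
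\begin{equation}\label{chain}
\int_JE_uU_l(s,\delta)\,du\le\frac12\int_{J'}E_uU_{l'}(s',\delta-2d)\,du+\frac{C\rho(4s)}{d^2}.
\end{equation}

We iterate \eqref{chain}, starting from $J=[0.35,0.65]$ and exchanging the two populations at each step. In step $r=0,1,\ldots$ we use $d_r=2^{-r/4}\delta/30$. Since $\sum_r2d_r<\delta/2$, all intervals stay in $[0.3,0.7]$ and all thresholds exceed $\delta/2$. The sample sizes $s^{(0)}=s$, $s^{(r+1)}=(s^{(r)})'$ satisfy
\[
1\le\frac{s^{(r+1)}}{2s^{(r)}}\le1+7(s^{(r)})^{-1/3},
\]
so $2^rs\le s^{(r)}\le C2^rs$. After $r$ steps the remaining integral, with its factor $2^{-r}$, is at most
\[
Cs\sum_{l=1}^2\frac1{s^{(r)}}\sum_{T<s^{(r)}}\int_{0.3}^{0.7}P_u\big(|\hat\mu_{l,T}-u|>\delta/2\big)\,du .
\]
This tends to $0$ as $r\to\infty$, by consistency and dominated convergence. The integral in the lemma is therefore at most
\[
C\delta^{-2}\sum_{r\ge0}2^{-r/2}\rho(4s^{(r)}).
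\]
If $4s^{(r)}\le s^2$, then $\rho(4s^{(r)})\le\rho(s^2)$. Otherwise $s\le C2^r$, and $\rho(4s^{(r)})\le\rho(C4^r)\le C2^{r/4}$. So the sum is at most $C\rho(s^2)$.
\end{proof}

Lemma \ref{typical} still allows rare large errors. A frequently sampled population could use them to give way to the others at suitable times. The next lemma excludes this. An expensive population can move past an underestimate only in a forced period, or while the cheap population is also underestimated. The randomization makes it unlikely that either happens in time.

\begin{lem}\label{dips}
For $l\in\{1,2\}$, as $s\to\infty$,
\[
\int_{0.4}^{0.6}P_u\big(\hat\mu_{l,T}<u-3s^{-1/20}\text{ for some }T\ge s\big)\,du\to0 .
\]
\end{lem}

\begin{proof}
Use the test $(i,j,1/3)$ with $j=l$. Let $s$ be large, and put $\delta=s^{-1/20}$, $w=\lceil s^{1/8}\rceil$ and $n=8s$. Let $\mu\in\Gamma_\delta$. Let $D$ be the event that $\hat\mu_{j,T}<\mu_j-3\delta$ for some $T\in[s,2s)$, and on $D$ let $T^*$ be the least such $T$. Then $\hat\mu_{j,T^*}<\mu_i-\delta$. Define
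\[
Z=\{T<n:\hat\mu_{i,T}<\mu_i-\delta\}\cup\{t-1-T^*:\ t\le n\text{ is forced}\}.
\]
The event $D$, the number $T^*$ and the set $Z$ depend only on the outcomes, and $|Z|\le U_i^-(n,\delta)+M(n)$.

Let $W_r$ be the number of failures before the $r$th success of the coins. Suppose that $D$ and \eqref{counts} hold, that $B_n\le w$, and that $W_{T^*+1}-W_{T^*-w}\le w^2$. Then $T_j(n)\ge2s$, so sample number $T^*+1$ of population $j$ is taken in some period $t\le n$. This period is forced or regular. In the first case $t-1-T^*\in Z$. In the second case $T_i(t-1)\in Z$ by \eqref{order}.

The coins used before period $t$ contain between $T^*-w$ and $T^*$ successes. Their number of failures $F$ therefore lies in $[W_{T^*-w},W_{T^*+1}]$. Both $T_i(t-1)$ and $t-1-T^*$ lie in $[F,F+w]$. It follows that $W_{T^*}$ is within distance $2w^2$ of $Z$.

Given the outcomes, $W_{T^*}$ is a sum of at least $s$ i.i.d.\ geometric variables. By the local limit theorem it takes each value with probability at most $C/\sqrt s$. Also, $W_{T^*+1}-W_{T^*-w}$ has conditional mean $2(w+1)\le4w$. Markov's inequality now gives
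\[
P_\mu(D)\le\epsilon_n+\frac{E_\mu B_n+4}{w}+\frac{Cw^2}{\sqrt s}\big(E_\mu U_i^-(n,\delta)+M(n)\big).
\]
Multiply by $1\{0.4\le\mu_j\le0.6\}$ and apply $\langle\cdot\rangle_\delta$. By Lemmas \ref{basic} and \ref{typical},
\[
\int_{0.4}^{0.6}P_u(D)\,du\le C\rho(64s^2)\,s^{1/10}\big(s^{-1/8}+s^{-1/4}\big)\le s^{-1/50}
\]
for large $s$. Summing this bound over $s,2s,4s,\ldots$ proves the lemma.
\end{proof}

The last lemma is the change of measure argument of \citet{lr85}, averaged over the means. In the test $(1,2,1/3)$ and for $0<\Delta\le1/50$, define the probability measures
\[
P^\pm(A)=5\,\big\langle1_A\,1\{0.4\le\mu_1\le0.6\}\big\rangle_{\pm\Delta}.
\]

\begin{lem}\label{change}
Let $n$ be large and let $Q\le n/10$ be a positive integer. If $P^-(T_2(n)\le Q)\ge1/2$, then
\[
\rho(n)\ge\gamma n\Delta^2\exp(-18\kappa\Delta^2Q).
\]
\end{lem}

\begin{proof}
The measure $P^+$ is obtained from $P^-$ by adding $3\Delta$ to $\mu_2$. The event $A=\{T_2(n)\le Q\}$ depends on the outcomes of population $2$ only through the first $Q$ of them. By A.2 and the data processing inequality,
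\[
P^-(A)\log\frac1{P^+(A)}-\log2\le9\kappa\Delta^2Q .
\]
Thus $P^+(A)\ge\frac14\exp(-18\kappa\Delta^2Q)$. On the other hand, $A$ and \eqref{counts} imply $B_n\ge n/5$. By Lemma \ref{basic} and Markov's inequality, $P^+(A)\le\epsilon_n+C\rho(n)/(n\Delta^2)$. Since $\epsilon_n\le1/n$ for large $n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $M(n)\to\infty$, Lemma \ref{basic} shows that $\rho$ is unbounded. For large $n$ put
\[
\Delta=1/\rho(n),\qquad s=\lceil(9/\Delta)^{20}\rceil .
\]
Then $s\to\infty$, $s=n^{o(1)}$ and $3s^{-1/20}\le\Delta/3$. We work under $P^-$.

Every free period selects population $1$ with conditional probability at least $1/3$, and $M(4s)=o(s)$. So $T_1(4s)\ge s$ with probability tending to one. By Lemma \ref{dips}, with probability tending to one the estimate of population $1$ is at least $\mu_1-\Delta/3$ in every period after $4s$.

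On this event, \eqref{order} shows that a free period after $4s$ can select population $2$ only if its estimate exceeds $\mu_2+\Delta/2$. Therefore
\[
\min\{T_2(n),s\}\le T_2(4s)+M(n)+U_2^+(s,\Delta/2).
\]
By Lemmas \ref{basic} and \ref{typical}, and since $\rho(n)=1/\Delta$, the right side has mean at most $C_1\rho(s^2)/\Delta^2$ for a constant $C_1$. Let $Q=\lceil4C_1\rho(s^2)/\Delta^2\rceil$. Then $Q\le s^{1/10+o(1)}$, so $Q<s\le n/10$ for large $n$. Markov's inequality gives $P^-(T_2(n)\le Q)\ge3/4-o(1)$. By Lemma \ref{change},
\[
C\rho(s^2)\ge18\kappa\Delta^2Q\ge\log\frac{\gamma n}{\rho(n)^3}\ge\frac12\log n .
\]
Since $s^2\le\rho(n)^{41}$ for large $n$, this proves \eqref{main}.

For the last statement, the vertices of the given problem are $e_1$, $\frac13e_1+\frac23e_2$, and $\frac23e_1+\frac13e_l$ for $l\ge3$. It can thus serve as a test $(1,2,2/3)$ and as a test $(1,3,1/3)$. The forced selections of populations $l\ne1$ are bounded as in Lemma \ref{basic}. To bound those of population $1$, take $\mu_2\ge3/4$ and all other means at most $1/4$. Then each of them loses at least $1/3$, any other forced period gains at most $1$, and no free period gains. So $M(n)\le C\rho(n)$ again. The integrals in Lemmas \ref{typical} and \ref{dips} now do not depend on $l$, so these two tests suffice for both lemmas. The rest of the proof applies with population $3$ in place of population $2$.
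\end{proof}

\begin{proof}[Proof of Corollary \ref{half}]
All arguments below are large. Evaluating $h(h(h(x)))$ in two ways gives
\begin{equation}\label{commute}
\log h(x)=h(\log x).
\end{equation}
We first show that $h$ is subpolynomial. The function $G(y)=y-h(y)$ is positive, since $h(y)\ge y$ would imply $\log y\ge y$. By \eqref{commute}, $G(e^y)=e^y-e^{h(y)}\ge2G(y)$. As $G$ is continuous, it follows that $G(y)\to\infty$. Hence $h(e^y)/e^y=e^{-G(y)}\to0$, and then $\log h(x)/\log x\to0$ by \eqref{commute}. It also follows that $\log x=h(h(x))=h(x)^{o(1)}$. Theorem \ref{upper} now gives the first claim, and the last claim follows from the second.

Suppose that $h^a$ is attained with $0<a<1$. By \eqref{main} and monotonicity, $h(h(x)^{41})^a\ge\gamma\log x$ for all large real $x$. Put $y=\log h(x)$ and take logarithms. By \eqref{commute} we get $a\,h(41y)\ge h(y)+\log\gamma$. Thus $h(41y)\ge a^{-1/2}h(y)$ for all large $y$. This makes $h$ grow at least as fast as a positive power, a contradiction.
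\end{proof}

\section{Sample Means and the Unconstrained Problem}

We first return to the power sequences simulated by \citet{bk12}. With sample means as estimators, the exponent that performed best there is the only optimal one.

\begin{thm}\label{means}
Assume A.1, A.2 and uniformly bounded fourth moments, and let the estimators be the sample means. If such a design attains $\rho$, then for large $n$
\[
\rho(n)\ge\gamma\big(M(n)+n/M(n)\big)\ge2\gamma\sqrt n .
\]
For $b>1$, the sequences $\tau_{j,m}=k\lceil m^b\rceil+j$ attain the rate $n^{1/b}+n^{1-1/b}$, which matches the first bound.
\end{thm}

\begin{proof}
The sample means form a reversed martingale. By Doob's inequality,
\begin{equation}\label{doob}
P\Big(\sup_{T\ge m}|\hat\mu_{j,T}-\mu_j|\ge x\Big)\le\min\Big\{\frac{\sigma^2}{mx^2},\frac C{m^2x^4}\Big\}.
\end{equation}
Let $M=M(n)$ and $\Delta=10\sigma/\sqrt M$, and work under $P^-$. For large $n$, with probability at least $1/2$, we have $T_1(8M)\ge M$, and the sample means of populations $1$ and $2$ err by less than $\Delta/2$ at all sizes $T\ge M$. On this event a free period after $8M$ can select population $2$ only if it has fewer than $M$ samples. Hence $T_2(n)\le10M=o(n)$. Lemma \ref{change} gives $\rho(n)\ge\gamma n/M$, and Lemma \ref{basic} gives $\rho(n)\ge\gamma M$.

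For the power sequences, every population has at least $m\ge\gamma t^{1/b}$ samples before a large period $t$. If $v$ is used in that period, some estimate errs by at least $\phi_v/2$. By \eqref{doob}, the expected loss in a free period $t$ is at most $\sum_v\phi_v\min\{1,Cm^{-2}\phi_v^{-4}\}$. Applying \eqref{slab} to dyadic ranges of $\phi_v$ bounds the integral of this by $C/m$. Summing over $t$ and adding $M(n)\le Cn^{1/b}$ completes the proof.
\end{proof}

We next show that Theorem \ref{lower} depends on the cost constraint. In the unconstrained problem, an oscillating estimator can use the forced selections as a clock. Let
\[
\tau_{j,m}=\lfloor e^{\sqrt m}\rfloor+km+j,\qquad\lambda=\log(24e^2k^2).
\]
For $r\ge1$ let $Y_{j,r}$ be the average of the outcomes $X_{j,t}$ with $2^{r-1}<t\le2^r$. Put $\hat\mu_{j,0}=\hat\mu_{j,1}=1$ and
\[
\hat\mu_{j,\,2^r+i}=Y_{j,r}+\sqrt{8\lambda\,2^{-r}\big(r+\sqrt i\,\big)},\qquad0\le i<2^r .
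\]
In terms of sample means, $Y_{j,r}=2\overline X_{j,2^r}-\overline X_{j,2^{r-1}}$. So these estimators are strongly consistent for all distributions with finite means.

\begin{thm}\label{robbins}
Assume A.1, and that $Ee^{\theta(X_{j,1}-\mu_j)}\le e^{\theta^2/2}$ for all $\theta$, $j$ and $\mu$. In the unconstrained problem this design has $R(n)=O(\log^2n)$.
\end{thm}

This is the order that \citet{lai87} found to be optimal among all policies.

\begin{proof}
The variables $\zeta_{l,r}=2^r(Y_{l,r}-\mu_l)^2/(8\lambda)$ are independent, and $P(\zeta_{l,r}>x)\le2e^{-2\lambda x}$. Put $w_{l,r}=\zeta_{l,r}1\{\zeta_{l,r}>r\}$ and $V=\sum_{l,r}w_{l,r}$. Then
\[
Ee^{\lambda V}\le\prod_{l,r}(1+4e^{-\lambda r})\le C .
\]
Call the sample size $2^r+i$ \emph{low} for $l$ if $i<w_{l,r}^2$. Population $l$ is underestimated only at low sizes. They form one interval for each $r$ with $w_{l,r}>0$, and they are all smaller than $2^{V+1}$.

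Fix $n\ge3$, a best population $*$, and a population $j$ with $\Delta=\mu_*-\mu_j>0$. Let $Q=\lceil C_2\Delta^{-2}\log n+\log^2n\rceil$. For $Q\le2^r\le n$, call the set of sizes $2^r+i$ with $0\le i\le\log^2n$ a \emph{gate}. If $C_2$ is large enough, then with probability at least $1-k/n$ we have $\hat\mu_{l,T}<\mu_l+\Delta/2$ for all $l$ and all $T$ in all gates. We work on this event.

A population has at most $\log^2n$ forced selections up to period $n$, which is too few to cross a gate. Considering the gate at the least power of two that is at least $t$, we obtain the following fact.
\begin{itemize}
\item[(F)] Let $Q\le t\le t'\le n$. If in each of the periods $t+1,\ldots,t'$ some estimate is at least $\mu_l+\Delta/2$, then $T_l(t')\le4t$.
\end{itemize}

Let $H=\{l:\mu_l\ge\mu_*-\Delta/2\}$. Let $\nu$ be the first $t\le n$ with $T_l(t)\ge2^{V+1}$ for some $l\in H$, and let $\nu=n$ if there is none. After $\nu$ the estimate of that population is always at least $\mu_j+\Delta/2$. By (F), $T_j(n)\le4\max\{\nu,Q\}$.

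To bound $\nu$, let $t\ge t_0=\lceil\max\{Q,2^{V+1}\}\rceil$, and suppose that $4kt+1<\nu$. Then $T_*(u)$ is low for $*$ for some $u\in[t,4kt]$. Otherwise (F) would give $T_l(4kt+1)\le4t$ for $l\notin H$, while $T_l(4kt+1)\le t$ for $l\in H$, and the sample sizes could not add up to $4kt+1$.

Let $T_*(u)$ lie in the low interval with index $r$, and put $w=w_{*,r}>1$. This interval has at most $2w^2$ elements. Since $\tau_{*,m}\le3ke^{\sqrt m}$, the forced selections take population $*$ past it by period
\[
3k\exp\sqrt{\log^2u+2w^2}\le12k^2e^{2w}t\le(12e^2k^2)^wt .
\]
We repeat the argument from that period on. Each repetition uses a new index $r$, so
\[
\nu\le5k\,t_0\,(12e^2k^2)^V\le20kQe^{\lambda V}.
\]

It follows that $E_\mu T_j(n)\le CQ$. The loss due to population $j$ is thus at most $\min\{n\Delta,C\Delta^{-1}\log n\}+C\log^2n$. By \eqref{slab}, each dyadic range of $\Delta$ in $[1/n,1]$ contributes at most $C\log n$ to the integral of the first term. The range $\Delta<1/n$ contributes at most $1$. Summing over the ranges and over $j$ proves the theorem.
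\end{proof}

\section{Conclusion and Extensions}

We determined the best Bayes risk that can be guaranteed by sparse forced selections and certainty equivalence under a cost constraint. It is a half-logarithm, up to an exponent $1+o(1)$, and it is attained with half-exponential forcing times under a finite variance assumption alone. The best rate is $\sqrt n$ if the estimators are sample means, and $\log^2n$ is attainable if the constraint is removed.

Half-logarithms are not unique, and Corollary \ref{half} holds for each of them. Thus a design may gain at some horizons by losing at others, and \eqref{main} limits this exchange. We have not optimized the exponent $41$, and the exact form of the factor $h(n)^{o(1)}$ remains open.

The lower bound covers all designs that are chosen without knowledge of the costs. On one fixed problem it also covers all designs with a common estimator. It does not cover estimators that are tailored to the costs separately for each population. Nor does it cover a periodic implementation of the sampling frequencies, since Lemma \ref{dips} uses the randomization. Another direction is the adaptive control of Markov decision processes with forced actions, where one may ask whether the same composition law holds.

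\end{document}
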